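\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{center}
{\LARGE\bf Truncating the Cepstrum of a Multivariate Time Series:
A Short Proof of Mean Square Convergence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
The vector exponential (VEXP) model of Holan, McElroy, and Wu writes
the Wold filter of a time series as the exponential of a matrix
polynomial. Its main theoretical support is the statement that
truncating a cepstral power series gives processes that converge in
mean square to the original one. We give a short, self-contained proof
of this statement, with an explicit error bound, for every cepstral
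series that is continuous on the closed unit disk. The proof uses no
formula for the Wold coefficients and no summability condition. The
original statement leaves the boundary behavior of the series
unspecified, and we show by example that it is false if the series is
only assumed to converge at each point of the disk.

\medskip\noindent
{\bf Keywords:} Cepstral matrices; Matrix exponential; Mean square
convergence; Mean value property; Wold filter.

\section{Introduction}

This paper concerns the approximation of a stationary vector time
series by VEXP processes. These were introduced by Holan, McElroy, and
Wu (2014), hereafter HMW, as a multivariate version of the model of
Bloomfield (1973), and were generalized by Cavicchioli (2020). One
writes the Wold filter as $\Psi(z)=\exp\{\Omega(z)\}$ and keeps the
first $q$ terms of $\Omega$. Proposition 1 of HMW asserts that the
resulting process converges in mean square to the original as
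$q\to\infty$. (All references to HMW are to the arXiv version.)

The argument in HMW expands each Wold coefficient into noncommuting
products of cepstral matrices. It notes that every product in the error
contains a cepstral matrix of high index, and that these matrices tend
to zero. This does not control the infinite sum over Wold coefficients
that makes up the mean square error. The argument also uses
$\|I-\Psi(z)\|<1$, which does not follow from invertibility, as
$\Psi(z)=e^z$ shows.

The hypothesis needs some care as well. HMW ask that $\Omega$ converge
on the closed unit disk, without saying in what sense. If this means
only pointwise convergence, the proposition is false
(Section~\ref{sec:ex1}). We prove it whenever $\Omega$ is continuous on
the closed disk, which includes both absolute and uniform convergence.
The proof has two steps. The mean value property shows that the
discarded part of $\Omega$ is exponentially integrable, and the
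elementary Lipschitz bound for the matrix exponential transfers this to
$\Psi$.

The first step is a form of the exponential integrability theorem of
Zygmund (1929); see also Zygmund (1968, Chapter VII, Theorem 2.11). The
idea of integrating the cosine of an analytic function is his, as is
that of first subtracting a polynomial from a continuous function. With
unspecified constants, our lemma is a classical consequence of his
theorem. We prove it directly for matrices by working with the product
of an analytic and a co-analytic part, a device used for the Riesz
projection by Hollenbeck and Verbitsky (2000); see Marzo and Seip
(2010) for a related orthogonality argument. Conjugate functions are
then not needed.

Section~\ref{sec:model} states the results.
Section~\ref{sec:examples} gives two examples concerning the
hypothesis, and Section~\ref{sec:conc} concludes. Proofs are collected
in the Appendix. The whole proof of the convergence result is in
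Appendix A.1.

\section{The VEXP Model}\label{sec:model}

\subsection{Preliminaries: linear filters and the matrix exponential}

Let $D=\{z\in\mathbb C:|z|\le1\}$, and write $\int F$ for the average
$(2\pi)^{-1}\int_{-\pi}^{\pi}F(e^{-i\lambda})\,d\lambda$ over the unit
circle. Matrices carry the inner product $\langle A,C\rangle=\tr(AC^*)$
and the associated Frobenius norm $\|\cdot\|$. For a power series $G$,
the coefficient of $z^k$ is $G_k$ or $[G]_k$, and
$[G]_j^q=\sum_{k=j}^qG_kz^k$. We call $G$ \emph{continuous on $D$} if
it converges for $|z|<1$ and its sum extends continuously to $D$. On
the circle, $G(z)$ then denotes this extension.

Let $\{\epsilon_t\}$ be $m$-variate white noise whose covariance matrix
$\Sigma$ has largest eigenvalue $\sigma^2$, and let $B$ be the
backshift operator. For a filter $\Delta$ with real, square summable
coefficients, Parseval's identity gives
\begin{equation}\label{eq:parseval}
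 \EE\|\Delta(B)\epsilon_t\|^2
 =\sum_{k\ge0}\tr(\Delta_k\Sigma\Delta_k')
 \le\sigma^2\int\|\Delta\|^2 .
\end{equation}
For square matrices $A$ and $C$, commuting or not, we have
$A^n-C^n=\sum_{j=0}^{n-1}A^j(A-C)C^{n-1-j}$. Taking norms, dividing by
$n!$ and summing yields the standard bound
\begin{equation}\label{eq:lip}
 \|e^A-e^C\|\le\|A-C\|\,e^{\max(\|A\|,\|C\|)}.
\end{equation}

\subsection{Approximation by VEXP processes}

Let $X_t=\Psi(B)\epsilon_t$, where $\Psi(z)=\exp\{\Omega(z)\}$ and the
cepstral series $\Omega(z)=\sum_{k\ge1}\Omega_kz^k$ has real $m\times m$
coefficients. The VEXP($q$) approximation to $\{X_t\}$ is
\[
 X_t^{(q)}=\Psi^{(q)}(B)\epsilon_t,\qquad
 \Psi^{(q)}(z)=\exp\{[\Omega]_1^q(z)\}.
\]

\begin{Proposition}\label{prop:main}
Let $\Omega$ be continuous on $D$. Then $\{X_t^{(q)}\}$ is a Cauchy
sequence in mean square and converges to $\{X_t\}$. More precisely, let
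$M=\max_D\|\Omega\|$ and $0<\delta\le1/4$. If some matrix polynomial
$P$ of degree at most $q$ satisfies $\|\Omega-P\|\le\delta$ on $D$,
then for all $t$
\begin{equation}\label{eq:rate}
 \EE\|X_t-X_t^{(q)}\|^2\le56\,\sigma^2e^{2M}\delta^2 .
\end{equation}
\end{Proposition}

The hypothesis holds if the cepstral series converges absolutely or
uniformly on $D$. It also holds if $\Psi$ is continuous on $D$ and
satisfies the condition $\|I-\Psi\|<1$ used by HMW, because the series
$-\sum_{k\ge1}(I-\Psi)^k/k$ for $\Omega$ then converges uniformly. When
$m=1$, it says exactly that $\Psi$ is continuous and has no zeros on
$D$.

If the partial sums $[\Omega]_1^q$ are bounded on $D$ by a constant
$K$, as in the absolutely summable case, then (\ref{eq:parseval}) and
(\ref{eq:lip}) alone bound the mean square error by
$\sigma^2e^{2K}\sum_{k>q}\|\Omega_k\|^2$. This routine argument does
not reach all continuous $\Omega$, whose partial sums can be unbounded.
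The following lemma removes the difficulty.

\begin{Lemma}\label{lem}
Let $G$ be a matrix power series that is continuous on $D$, with
$\|G\|\le1$ there. For every $q\ge0$, the remainder $R=G-[G]_0^q$
satisfies $\int e^{\|R\|}\le7$.
\end{Lemma}

\subsection{Further properties of the VEXP process}

For completeness we record the other two propositions of HMW. Their
proofs are standard, and Proposition~\ref{prop:main} uses neither. In
the first, $\Sigma=\exp(\Omega_0)$ with $\Omega_0$ real and symmetric,
and the spectral density is $\Psi\Sigma\Psi^*$.

\begin{Proposition}\label{prop:ident}
If $\Omega$ is a polynomial, then the process is stable and invertible,
and its spectral density determines $\Omega_0,\Omega_1,\ldots$.
\end{Proposition}

\begin{Proposition}\label{prop:coef}
With $\Upsilon=\Omega/z$ and $\Xi=(\Psi-I)/z$, for $k\ge1$ we have
\[
 \Psi_k=\sum_{\ell=1}^k\frac{[\Upsilon^\ell]_{k-\ell}}{\ell!},\qquad
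 \Omega_k=\sum_{\ell=1}^k\frac{(-1)^{\ell-1}}{\ell}\,[\Xi^\ell]_{k-\ell}.
\]
\end{Proposition}

\section{Examples}\label{sec:examples}

The two examples below show that Proposition~\ref{prop:main} fails
under two weaker readings of its hypothesis. Both are bivariate with
$\Sigma=I$, and both are verified in Appendix A.3.

\subsection{Example I: pointwise convergence is not enough}\label{sec:ex1}

A power series can converge at every point of $D$ without being
continuous there (Sierpi\'nski, 1916). We build one from widely spaced
blocks, in the classical manner. For $j\ge1$ put $n=2^j$, $L=n^6$ and
$\theta=n^{-3}$, and define
\[
 h_j(z)=n^{-5}\sum_{k=2L}^{3L-1}\cos(k\theta)z^k,\qquad
 u=\sum_{j\ge1}h_j,\qquad
 \Omega(z)=\begin{pmatrix}u&z\\-4\pi^2z-u^2/z&-u\end{pmatrix}.
\]
The series $\Omega$ converges at every point of $D$. Moreover
$\Psi=\exp\Omega$ and $\Psi^{-1}$ have absolutely summable
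coefficients, and $\det\Psi=1$. Thus $\{X_t\}$ is stable and invertible
in the usual strong sense. Nevertheless,
$\sup_q\EE\|X_t^{(q)}\|^2=\infty$.

\subsection{Example II: invertibility is not enough}

HMW infer from their proposition that VEXP processes approximate every
series with $\det\Psi\ne0$ on $D$. However, an invertible analytic
matrix function need not have an analytic logarithm (Mortini and Rupp,
2018; Kutzschebauch and Studer, 2019), and approximation can fail too.
The moving average filter
\[
 \Psi(z)=\begin{pmatrix}1-9z^2&3z\\-3z&1\end{pmatrix}
\]
has determinant one. Yet there are no matrix polynomials $P_n$ with
$P_n(0)=0$ such that $\exp\{P_n(B)\}\epsilon_t\to\Psi(B)\epsilon_t$ in
mean square. The existence of the cepstral series must therefore remain
an assumption.

\section{Conclusion}\label{sec:conc}

Cepstral truncation converges in mean square whenever the cepstral
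series is continuous on the closed disk. Noncommutativity enters the
proof only through the telescoping identity behind (\ref{eq:lip}), and
the constant in (\ref{eq:rate}) does not depend on the dimension. The
examples show that continuity of $\Omega$ cannot be replaced by
pointwise convergence, or by stability and invertibility of $\Psi$.

\section*{Appendix}

\subsection*{A.1\quad Convergence of the Truncated Representation}

\paragraph{Proof of Lemma \ref{lem}.}
Let $S=[G]_0^q$, so that $G=R+S$. On the unit circle,
\[
 w:=\langle R,S\rangle=\sum_{k=0}^q z^{-k}\tr\{R(z)G_k^*\}.
\]
Since $R$ is divisible by $z^{q+1}$, the right side is continuous on
$D$, analytic inside, and zero at the origin. As $\cos\sqrt w$ is an
entire function of $w$, the mean value property gives
$\int\cos\sqrt w=1$.

At each point of the circle write $w=(a+ib)^2$ with $a,b$ real. By the
Cauchy--Schwarz inequality,
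\begin{align*}
 2a^2&=|w|+\re w\le\tfrac12\left(\|R\|^2+\|S\|^2\right)+\re\langle R,S\rangle
      =\tfrac12\|G\|^2\le\tfrac12,\\
 b^2&\ge-\re w=\|R\|^2-\re\langle R,G\rangle\ge\|R\|(\|R\|-1).
\end{align*}
Hence $\cos a\ge\cos(1/2)\ge7/8$ and $\|R\|\le|b|+1$, so
\[
 e^{\|R\|}\le2e\cosh b\le7\cos a\cosh b=7\re\cos\sqrt w .
\]
Averaging over the circle proves the lemma. $\quad\Box$

\paragraph{Proof of Proposition \ref{prop:main}.}
Apply Lemma~\ref{lem} to $G=(\Omega-P)/\delta$. The polynomial $P$
cancels from the remainder, so $x=\|\Omega-[\Omega]_1^q\|/\delta$
satisfies $\int e^x\le7$. By (\ref{eq:lip}), $\delta\le1/4$ and
$x^2\le8e^{x/2}$,
\[
 \|\Psi-\Psi^{(q)}\|^2\le\delta^2x^2e^{2M+2\delta x}
 \le8\,\delta^2e^{2M}e^{x}.
\]
Averaging and using (\ref{eq:parseval}) gives (\ref{eq:rate}). For
every $\delta>0$ a suitable $P$ exists once $q$ is large, since
$\Omega(rz)\to\Omega(z)$ uniformly on $D$ as $r\uparrow1$, and each
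$\Omega(rz)$ is a uniform limit of its Taylor polynomials. Thus
$X_t^{(q)}\to X_t$ in mean square, and in particular the sequence is
Cauchy. $\quad\Box$

\subsection*{A.2\quad Proofs of the Further Properties}

\paragraph{Proof of Proposition \ref{prop:ident}.}
The functions $\Psi^{\pm1}=\exp(\pm\Omega)$ are entire, so their
coefficients are absolutely summable. This gives stability and
invertibility. Suppose that a second model
$(\widetilde\Psi,\widetilde\Sigma)$ has the same spectral density, and
put $H=\widetilde\Psi^{-1}\Psi$. On the circle,
$H\Sigma=\widetilde\Sigma(H^{-1})^*$. The left side contains only
nonnegative powers of $z$ and the right side only nonpositive powers,
so both are constant. Since $H(0)=I$, we get $\Psi=\widetilde\Psi$ and
$\Sigma=\widetilde\Sigma$. The exponential is injective near the zero
matrix and on real symmetric matrices, so the cepstral matrices agree.
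$\quad\Box$

\paragraph{Proof of Proposition \ref{prop:coef}.}
Near $z=0$ we have $\Psi=\sum_{\ell\ge0}z^\ell\Upsilon^\ell/\ell!$ and
$\Omega=\sum_{\ell\ge1}(-1)^{\ell-1}z^\ell\Xi^\ell/\ell$. Compare the
coefficients of $z^k$. $\quad\Box$

\subsection*{A.3\quad Verification of the Examples}

\paragraph{Example I.}
For scalar series let $|f|_1=\sum_k|f_k|$ and
$N(f)=|(1-z)f|_1+\sup_q|f_0+\cdots+f_q|$. Since $N(z^kf)=N(f)$, we have
$N(fg)\le N(f)|g|_1$. The blocks satisfy
\[
 |h_j|_1\le n,\qquad
 N(h_j)\le n^{-5}\{2+L\theta+1/\sin(\theta/2)\}\le5n^{-2}.
\]
With $v_j=\sum_{i<j}h_i$ we have $|v_j|_1\le n$, and so
$N\{h_j(h_j+2v_j)\}\le15/n$. Hence $u=\sum_jh_j$ and
$u^2=\sum_jh_j(h_j+2v_j)$ are sums of polynomials whose $N$-norms are
summable. For $f=u$ and $f=u^2$ it follows that $|(1-z)f|_1<\infty$ and
that $\sum_kf_k$ converges. The identity
$(1-z)[f]_0^q=[(1-z)f]_0^q-f_qz^{q+1}$ then gives convergence at all
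other points of $D$. So $\Omega$ converges on $D$, and $(1-z)\Omega$
has absolutely summable coefficients.

Since $\tr\Omega=0$ and $\Omega^2=-4\pi^2z^2I$, we have $\det\Psi=1$
and
\[
 \Psi^{\pm1}=\cos(2\pi z)\,I\pm\frac{\sin(2\pi z)}{2\pi z(1-z)}\,(1-z)\Omega .
\]
The scalar factors are entire, so $\Psi^{\pm1}$ have absolutely
summable coefficients. By Abel's theorem, $\Psi=\exp\Omega$ holds on
the circle too.

Now fix $j$ and take $q=4L-2$. The degree of $v_j$ is less than $L$,
the polynomial $h_j^2$ starts at degree $4L$, and later blocks start at
degree $128L$ or more. Therefore $[u]_0^q=v_j+h_j$ and
$[u^2]_0^{q+1}=v_j^2+2v_jh_j$. It follows that $[\Omega]_1^q$ has
eigenvalues $\pm\mu$, where $\mu^2=h_j^2-4\pi^2z^2$. As
$|\mu-h_j||\mu+h_j|\le4\pi^2$ on $D$, one eigenvalue lies within $2\pi$
of $h_j(z)$. At $z_0=(1-1/L)e^{i\theta}$, the bound $(1-1/L)^L\ge1/4$
gives
\[
 \re h_j(z_0)\ge\frac{1}{64n^5}\sum_{k=2L}^{3L-1}\cos^2(k\theta)
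 \ge\frac{1}{64n^5}\left(\frac L2-\frac1{2\sin\theta}\right)\ge\frac n{256}.
\]
Thus $\|\Psi^{(q)}(z_0)\|\ge e^{n/256-2\pi}$. By the Cauchy--Schwarz
inequality,
\[
 \EE\|X_t^{(q)}\|^2=\sum_k\|\Psi_k^{(q)}\|^2
 \ge(1-|z_0|^2)\|\Psi^{(q)}(z_0)\|^2\ge n^{-6}e^{n/128-4\pi},
\]
which tends to infinity with $j$. $\quad\Box$

\paragraph{Example II.}
Suppose such $P_n$ exist, and put $A_n=\exp(P_n/2)$. Mean square
convergence is $\ell^2$ convergence of the coefficients, so
$A_n^2\to\Psi$ locally uniformly on $|z|<1$. Then $(\det A_n)^2\to1$,
and since $\det A_n(0)=1$, also $\det A_n\to1$ locally uniformly. Hence
\[
 (\tr A_n)^2=\tr(A_n^2)+2\det A_n\longrightarrow4-9z^2 .
\]
By Hurwitz's theorem, for large $n$ the left side has exactly one zero
near $2/3$, counted with multiplicity. This is impossible for the
square of an analytic function. $\quad\Box$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
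\item Bloomfield, P. (1973). ``An exponential model for the spectrum of
a scalar time series.'' \emph{Biometrika}, 60, 217--226.

\item Cavicchioli, M. (2020). ``Generalised cepstral models for the
spectrum of vector time series.'' \emph{Electronic Journal of
Statistics}, 14, 605--631.

\item Holan, S.~H., McElroy, T.~S., and Wu, G. (2014). ``The cepstral
model for multivariate time series: The vector exponential model.''
arXiv:1406.0801. Journal version: \emph{Statistica Sinica}, 27 (2017),
23--42.

\item Hollenbeck, B. and Verbitsky, I.~E. (2000). ``Best constants for
the Riesz projection.'' \emph{Journal of Functional Analysis}, 175,
370--392.

\item Kutzschebauch, F. and Studer, L. (2019). ``Exponential
factorizations of holomorphic maps.'' arXiv:1905.01650.

\item Marzo, J. and Seip, K. (2010). ``$L^\infty$ to $L^p$ constants
for Riesz projections.'' arXiv:1005.1842.

\item Mortini, R. and Rupp, R. (2018). ``Logarithms and exponentials in
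the matrix algebra $\mathcal M_2(A)$.'' \emph{Computational Methods and
Function Theory}, 18, 53--87.

\item Sierpi\'nski, W. (1916). ``Sur une s\'erie potentielle qui,
\'etant convergente en tout point de son cercle de convergence,
repr\'esente sur ce cercle une fonction discontinue.''
\emph{Rendiconti del Circolo Matematico di Palermo}, 41, 187--190.

\item Zygmund, A. (1929). ``Sur les fonctions conjugu\'ees.''
\emph{Fundamenta Mathematicae}, 13, 284--303.

\item Zygmund, A. (1968). \emph{Trigonometric Series}, 2nd ed.
Cambridge University Press.
\end{list}

\end{document}
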